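# A Non-Oscillation Theorem for Lipschitz Subanalytic Systems and the Number of Junctions in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that a solution of a globally subanalytic differential equation, Lipschitz in the state, meets a globally subanalytic set in finitely many intervals in bounded time. For a fixed Lipschitz constant, the bound is uniform in initial values and parameters. We apply this to problems of Bolza with subanalytic $C^2$ data whose mixed constraints can locally be made independent of the state by a change of control variable. One nondegenerate state constraint of order one or two is also allowed. Under the strengthened Weierstrass condition, an extremal control has a piecewise constant active set and finitely many analytic arcs on every interval where its oscillation is small compared with the radius of that condition. The number of arcs is uniformly bounded on bounded families of such extremals. In particular, for these problems, normal strong minima with quadratic growth in the control do not chatter.

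**Keywords:** optimal control; mixed constraints; state constraints; junction points; Weierstrass condition; o-minimal structures

**MSC:** 49K15; 49N60; 34C10; 03C64

## 1. Introduction

In this paper, we ask when an extremal of a constrained problem of Bolza has only finitely many *junctions*, that is, times at which the active constraints change or the control ceases to be analytic. The question is raised by the sufficiency theorem of Sánchez Licea [1]. That theorem admits measurable controls and imposes no constraint qualification. Next to an integral Weierstrass inequality, however, it keeps one structural hypothesis: the set of active indices must be piecewise constant.

Hypotheses of this kind underlie the junction theory surveyed in [2], the no-gap conditions of [3] and the recent Jacobi theory of [4]. They concern the unknown solution, and analytic data do not guarantee them, as the examples of Fuller (see [5]) and Robbins [6] show.

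Our principal result, Theorem 2, derives this structure from the strengthened Weierstrass condition when the data are subanalytic. It covers:

- time-control constraints, with no qualification or convexity;
- mixed constraints with independent control gradients, and their conic analogues;
- in addition, one state constraint of order one or two satisfying an independence condition.

If the Weierstrass condition is only local in the control, large jumps of the control must be counted separately. The theorem fails if the exponent two in that condition is increased, and it fails for state constraints of order three.

The closest earlier results are the bounds on switchings of Brunovský [7] and Sussmann [8], and the non-Zeno theorems for conewise linear and strongly regular variational systems [9,10]. They treat vector fields patched together from fields that extend analytically across the boundaries of their pieces. This suits polyhedral or independent constraints, but already fails for the projection onto the cone of positive semidefinite matrices. For state constraints, Albrecht and Berg [11] proved finiteness for Euclidean geodesics around an analytic obstacle.

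Theorem 1 below needs no analytic extension of the pieces. It holds for every globally subanalytic Lipschitz field, and more generally in every polynomially bounded o-minimal structure. We know of no earlier proof in this generality, even for a single trajectory. The proof borrows the use of Rolle's theorem from Khovanskii's theory [12] and from Hardy fields [13]. It also uses the preparation theorem of [14] and the Lipschitz cells of [15]. The new step is an induction on dimension, in which the differential equation improves every tame approximation of its solution.

The paper is organized as follows. Section 2 states the non-oscillation theorem. Section 3 gives the principal result, two corollaries and examples. Section 4 contains three lemmas, and Sections 5 and 6 prove the two theorems. Sections 7 and 8 contain a discussion and the conclusions.

## 2. An Auxiliary Theorem

Fix a polynomially bounded o-minimal expansion of the real field, and call its sets and maps *definable*. The main example is $\mathbf R_{\rm an}$, whose definable sets are the globally subanalytic ones. It includes all semialgebraic maps and the restrictions to compact boxes of continuous subanalytic maps. A family is definable if it is jointly definable in the variables and the parameter.

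We use the standard facts in [16]. In particular, a definable map is $C^1$ on each cell of a finite cell decomposition, and a coordinate projection maps each cell diffeomorphically onto an open set. In $\mathbf R_{\rm an}$, "$C^1$" can be replaced by "analytic". A function has *constant sign* if it is everywhere positive, everywhere negative or everywhere zero.

**Theorem 1.** *Let $F_a\colon\mathbf R\times\mathbf R^n\to\mathbf R^n$, $A_a\subset\mathbf R\times\mathbf R^n$ and $G_a\colon\mathbf R\times\mathbf R^n\to\mathbf R$ be definable families. There is a number $N$ with the following property. Let $x$ be an absolutely continuous solution of $\dot x=F_a(t,x)$ on a compact interval $I$, and suppose that, for some $\Lambda\in L^1(I)$,*

$$|F_a(t,y)-F_a(t,x(t))|\le\Lambda(t)|y-x(t)|\qquad(y\in\mathbf R^n,\ \text{a.e. in }I).$$

*Then:*

(i) *The set $\{t\in I\mid(t,x(t))\in A_a\}$ has at most $N(1+\int_I\Lambda)$ connected components.*

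(ii) *If the structure is $\mathbf R_{\rm an}$, at most $N(1+\int_I\Lambda)$ points divide $I$ into open intervals on which $x(t)$ and $G_a(t,x(t))$ are analytic, and the latter function and its first two derivatives have constant sign.*

The harmonic oscillator shows that linear growth in $\int_I\Lambda$ cannot be improved.

The theorem also applies to fields given only on a subset. Let $\Phi(t,z)$ be bounded and definable on a set $S$, and $C$-Lipschitz in $z$. Then McShane's formula

$$\Phi_i(t,z):=\inf\{\Phi_i(t,z')+C|z-z'|\mid(t,z')\in S\},$$

with value zero if there is no such $z'$, extends $\Phi$ to a definable map which is Lipschitz in $z$. We call it the *Lipschitz extension* of $\Phi$. Parameters are allowed.

## 3. The Principal Result

Let $\mathcal T:=[t_1,t_2]$, let $B\subset\mathbf R^n$ be closed, let $\ell$ be of class $C^1$, and let $P,Q$ be finite index sets. Set

$$\mathcal R:=\{(t,x,u)\in\mathcal T\times\mathbf R^n\times\mathbf R^m\mid\varphi_\sigma(t,x,u)\le0\ (\sigma\in P),\ \varphi_\varsigma(t,x,u)=0\ (\varsigma\in Q)\}.$$

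We consider the problem of minimizing

$$\mathcal J(x,u):=\ell(x(t_2))+\int_{t_1}^{t_2}\mathcal L(t,x(t),u(t))\,dt$$

over absolutely continuous $x$ and essentially bounded $u$ satisfying

$$\begin{cases}\dot x(t)=f(t,x(t),u(t)),\quad(t,x(t),u(t))\in\mathcal R\quad(\text{a.e. in }\mathcal T),\\ h(t,x(t))\le0\quad(t\in\mathcal T),\\ x(t_1)=\xi_1,\quad x(t_2)\in B.\end{cases}$$

Such pairs are *admissible*. The function $h$ is scalar, and the choice $h\equiv-1$ removes the state constraint.

A *chart* is a subanalytic $C^2$ map $g(t,x,u)\in\mathbf R^m$ on an open set, with $g_u$ invertible, such that on this set, for $t\in\mathcal T$,

$$(t,x,u)\in\mathcal R\iff g(t,x,u)\in K(t).$$

No regularity is required of the sets $K(t)\subset\mathbf R^m$. Put $h_1:=h_t+h_xf$. If $h_1$ does not depend on $u$, put $h_2:=h_{1t}+h_{1x}f$. We assume the following.

- **(A1)** The functions $f,\mathcal L,\varphi$ are $C^2$, $h$ is $C^3$, and all are subanalytic on the whole space.
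- **(A2)** Every point of $\mathcal R$ lies in a chart.
- **(A3)** For some $k\in\{1,2\}$ for which $h_k$ is defined, every point of $\mathcal R$ with $h=h_1=h_k=0$ lies in a chart whose first component is $h_k$ and whose sets $K(t)$ do not restrict that component.

Analytic data satisfy (A1). Assumption (A2) holds in each of the following cases.

- The function $\varphi$ does not depend on $x$. Take $g=u$.
- The control gradients of the active inequalities and of the equalities are linearly independent. Complete these functions to a chart by linear functions of $u$.
- The set $\mathcal R$ has the form $g_0(t,x,u)\in K_0$, where $g_0$ is subanalytic and $C^2$ and $g_{0u}$ is surjective.

In the second case, (A3) holds if $h_{ku}$ is independent of those gradients at the points in question. For $k=1$, this is the type of condition used by Hager [17].

We always shrink charts so that $(t,x,w)$, with $w=g(t,x,u)$, ranges over a bounded open box. We may suppose that this change of coordinates and its inverse are globally subanalytic and Lipschitz, with bounded second derivatives. A tilde denotes a function written in these coordinates.

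Moving $x$ with $t$ and $w$ fixed preserves $\mathcal R$. We call this *transport*. Finitely many charts cover a compact part of $\mathcal R$, so transport is available there over a uniform distance and with uniform bounds.

With $*$ denoting transpose, let $H(t,x,u,p):=p^*f(t,x,u)-\mathcal L(t,x,u)$. Then $\widetilde H_x=H_x-H_ug_u^{-1}g_x$.

Let $(\hat x,\hat u)$ satisfy the dynamics and the pointwise constraints. Let $\omega$ have bounded variation, and let $\mu\ge0$ be a measure carried by $\{t\mid h(t,\hat x(t))=0\}$. Given $\delta,\epsilon>0$, we call $(\hat x,\hat u,\omega,\mu)$ a *$(\delta,\epsilon)$-strict extremal* if

$$d\omega=-\widetilde H_x^*\,dt+h_x^*\,d\mu\tag{1}$$

along it and, almost everywhere in $\mathcal T$,

$$H(t,\hat x,u,\omega)\le H(t,\hat x,\hat u,\omega)-\delta|u-\hat u|^2\quad\text{whenever }(t,\hat x,u)\in\mathcal R,\ |u-\hat u|\le\epsilon.\tag{2}$$

Inequality (2) is the *strengthened Weierstrass condition*. Even with $\delta=0$, it makes (1) independent of the chart. Indeed, transport $\hat u$ from $\hat x$ to $x$ in one chart and back in another. The resulting control is feasible at $\hat x$, so its Hamiltonian has a local maximum at $x=\hat x$. Differentiation shows that the two values of $H_ug_u^{-1}g_x$ agree.

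**Theorem 2.** *Assume* (A1)–(A3), *and let $\delta,\epsilon,M>0$. There is a number $N$ with the following property. Let $(\hat x,\hat u,\omega,\mu)$ be a $(\delta,\epsilon)$-strict extremal with*

$$\|\hat x\|_\infty,\ \|\hat u\|_\infty,\ \|\omega\|_\infty,\ \mu(\mathcal T)\le M.$$

*Let $I\subset\mathcal T$ be an interval on which $\hat u$ stays, almost everywhere, within distance $\epsilon/4$ of some fixed vector. Then, after modifying $\hat u$ on a null set, at most $N$ points divide $I$ into open intervals on each of which:*

(i) *$\hat x$ and $\hat u$ are analytic;*

(ii) *the set $\{\sigma\in P\mid\varphi_\sigma(t,\hat x(t),\hat u(t))=0\}$ is constant;*

(iii) *$h(t,\hat x(t))$ is negative throughout or vanishes identically.*

*If $\epsilon\ge4M$, one may take $I=\mathcal T$.*

We now relate (2) to the hypotheses and the conclusion of [1]. As there, set

$$L(v):=(1+|v|^2)^{1/2}-1,\qquad\mathcal D(u):=\int_{t_1}^{t_2}L(u(t))\,dt.$$

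Call an admissible pair *$\epsilon$-normal* if (1) and (2), taken with $\mathcal L=0$ and $\delta=0$, together with $-\omega(t_2+)\in N_B(\hat x(t_2))$, force $\omega=0$ and $\mu=0$. Here $N_B$ is the limiting normal cone. Normality is automatic if there is no state constraint and $\hat x(t_2)$ is interior to $B$.

**Corollary 1.** *Assume* (A1)–(A3), *and let $(\hat x,\hat u)$ be admissible and $\epsilon$-normal. Suppose that, for some $c,\rho>0$, one of the following holds for the admissible pairs with $\|x-\hat x\|_\infty<\rho$ and $\|u-\hat u\|_\infty\le2\epsilon$.*

(a) *$\mathcal J(x,u)\ge\mathcal J(\hat x,\hat u)+c\,\mathcal D(u-\hat u)$.*

(b) *The first order conditions and condition* (v) *of* [1] *hold. That is, there are an absolutely continuous $\omega$ and bounded measurable multipliers $\nu_0,\nu$, nonnegative for the inequalities and zero where these are inactive, such that $\mathcal H:=H-\nu_0h-\nu^*\varphi$ satisfies $\dot\omega=-\mathcal H_x^*$ and $\mathcal H_u=0$ along $(\hat x,\hat u)$, and*

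$$\int_{t_1}^{t_2}E(t,x,u)\,dt\ge c\,\mathcal D(u-\hat u),$$

*where $E(t,x,u):=\mathcal H(t,x,\hat u)+\mathcal H_u(t,x,\hat u)(u-\hat u)-\mathcal H(t,x,u)$.*

*Then $(\hat x,\hat u)$ belongs to a $(\delta,\epsilon)$-strict extremal for some $\delta>0$. If, in addition, $\hat u$ has one-sided limits everywhere or $\epsilon\ge4\|\hat u\|_\infty$, then finitely many points divide $\mathcal T$ into intervals on which* (i)–(iii) *hold.*

In particular, a normal strong minimum with the growth in (a) has finitely many junctions, with no prior regularity of its control. The idea of obtaining growth of the Hamiltonian from growth of the cost is standard; compare [18].

**Proof.** For $(t,\hat x(t),v)\in\mathcal R$ with $|v-\hat u(t)|\le\epsilon$, let $\psi(t,x,v)$ be the transport of $v$ from $\hat x(t)$ to $x$. We use the first chart of a finite list that contains a ball of fixed radius about the starting point. Then $\psi$ is Borel, and it is $C^2$ in $x$ near $\hat x(t)$ with uniform bounds. The substitution $u=\psi(t,x,v)$ gives a problem whose control set does not depend on the state.

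In case (a), give this problem the integrand $\mathcal L-cL(u-\hat u)$ and the terminal cost $\ell$. In case (b), give it the integrand $E-cL(u-\hat u)$ and no terminal cost. In both cases, $(\hat x,\hat u)$ is a strong local minimum.

The maximum principle with a state constraint [19, Theorem 9.3.1] provides a nonzero triple $(\lambda_0,\omega_1,\mu_1)$ satisfying the adjoint equation, the maximum condition and the transversality condition. Normality excludes $\lambda_0=0$, so we take $\lambda_0=1$. The terms $E$ and $L(u-\hat u)$ have zero gradient at $(\hat x,\hat u)$ and do not enter the adjoint equation. Choose $\delta>0$ with $cL(v)\ge\delta|v|^2$ for $|v|\le\epsilon$. In case (a), the pair $(\omega_1,\mu_1)$ satisfies (1) and (2).

In case (b), the function $x\mapsto\nu^*\varphi(t,x,\psi(t,x,\hat u))$ has a maximum at $\hat x$. Together with $H_u=\nu^*\varphi_u$, this shows that $(\omega,\nu_0dt)$ satisfies (1). For $v$ as above, the signs of $\nu$ and the maximum condition give

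$$H(t,\hat x,\hat u,\omega)-H(t,\hat x,v,\omega)\ge E(t,\hat x,v)\ge\delta|v-\hat u|^2+\omega_1^*[f(t,\hat x,v)-f(t,\hat x,\hat u)].$$

Hence $(\omega+\omega_1,\nu_0dt+\mu_1)$ satisfies (1) and (2).

Finally, if $\hat u$ has one-sided limits, its oscillation is at most $\epsilon/4$ on each open interval of some finite partition. Theorem 2 gives the last assertion. □

The next corollary concerns the positivity of a second variation on a cone, which is condition (iv) of [1]. For constant matrices, with $G_0,P_0$ symmetric and $R_0$ symmetric positive definite, let

$$\mathcal Q(v):=y^*(1)G_0y(1)+\int_0^1\{y^*P_0y+2y^*S_0v+v^*R_0v\}\,dt,\qquad\dot y=A_0y+B_0v,\quad y(0)=0.$$

Let $K_0$ be a closed convex semialgebraic cone. Let $V(y,\eta)$ maximize $\eta^*B_0v-y^*S_0v-\frac12v^*R_0v$ over $v\in K_0$. The *Jacobi system* is

$$\dot y=A_0y+B_0V(y,\eta),\qquad\dot\eta=-A_0^*\eta+P_0y+S_0V(y,\eta).$$

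**Corollary 2.** *The form $\mathcal Q$ is positive on $L^2([0,1];K_0)\setminus\{0\}$ if and only if no nonzero solution of the Jacobi system satisfies $\eta(1)=-G_0y(1)$ and $y(\tau)=0$ for some $\tau\in[0,1)$. There is one $N$ such that every solution on $[0,1]$ has at most $N$ analytic arcs. If $K_0$ is polyhedral and all data are rational, positivity is decidable, provided that Schanuel's conjecture holds.*

The first assertion is a conjugate point criterion of a familiar type [20,21]. For polyhedral cones, the bound $N$ also follows from [8].

**Proof.** Along a solution, with $v=V(y,\eta)$, the integrand of $\mathcal Q$ equals $(d/dt)(\eta^*y)$. A solution with the stated boundary values, with $v$ replaced by zero before $\tau$, therefore gives $\mathcal Q(v)=0$. If $v=0$, then $y(1)=\eta(1)=0$ and the solution is trivial.

Conversely, let $\chi(\tau)$ be the minimum of the weakly continuous form $\mathcal Q(v)-\int v^*R_0v$ over the $K_0$-valued $v$ that vanish before $\tau$ and satisfy $\int v^*R_0v\le1$. Truncation shows that $\chi$ is continuous, and $\chi(1)=0$. If positivity fails, then $\chi(0)\le-1$, so $\chi(\tau)=-1$ for some $\tau<1$. On the corresponding cone, $\mathcal Q$ is nonnegative and vanishes at some $v\ne0$. The first order conditions at $v$ give the required solution.

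The map $V$ is Lipschitz and semialgebraic, so Theorem 1 gives $N$.

In the polyhedral case, $V$ is piecewise linear with computable rational pieces. Consider the statement that every solution consists of at most $N$ arcs of these linear systems. It is a sentence about the real field with the exponential function and the sine restricted to a bounded interval. By a theorem of Macintyre and Wilkie, such sentences are decidable under Schanuel's conjecture [22]; see [23] for a similar use. By Theorem 1(i), a search finds an $N$ for which the sentence is true. The criterion is then another such sentence. □

**Example 1.** Let $u$ range over the positive semidefinite matrices, described by the nonnegativity of their principal minors. Let $f$ be analytic and affine in $u$, let $\mathcal L=\frac12|u|^2+\mathcal L_0(t,x)$ with $\mathcal L_0$ analytic, and let $h\equiv-1$.

Every normal Pontryagin extremal satisfies (2) with $\delta=1/2$ and every $\epsilon$. Hence the rank of $\hat u$ changes a bounded number of times on bounded families of extremals. Already for matrices of order two, the maximizing control involves a term $\sqrt{(a-c)^2+4b^2}$, which has no analytic extension across the origin.

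**Example 2.** *The exponent in* (2) *cannot be increased.* Fix a rational $r>2$ and identify $\mathbf R^2$ with $\mathbf C$. On $[0,1]$, consider

$$\ddot x=u^+-u^-,\qquad u^\pm\in\mathbf R^2_+,\qquad\mathcal L=\tfrac1r(|u^+|^2+|u^-|^2)^{r/2}+\tfrac c2|x|^2.$$

Let $\lambda:=2+4/(r-2)+i\kappa$. As $\kappa$ goes from $0$ to $\infty$, the argument of $\Pi:=(\lambda+2)(\lambda+1)\lambda(\lambda-1)$ goes from $0$ to $2\pi$. Choose $\kappa>0$ with $\Pi<0$, and put $c:=-|\lambda(\lambda-1)|^{r-2}\Pi$.

Take $\hat x=t^\lambda$, and let $\hat u^\pm$ be the componentwise positive and negative parts of $\ddot{\hat x}$. The costate $\omega_2:=|\ddot{\hat x}|^{r-2}\ddot{\hat x}$ satisfies the adjoint equation $\ddot\omega_2=-c\hat x$. By uniform convexity of $|\cdot|^r$, inequality (2) holds for all feasible controls with $|u-\hat u|^r$ in place of $|u-\hat u|^2$. The problem is convex, so this process is optimal for its end-points. Its active set changes infinitely often as $t\downarrow0$.

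**Example 3.** *The restrictions on the order and on the oscillation are needed.* Robbins [6] exhibited optimal trajectories with infinitely many isolated contacts for the integrand $x+u^2/2$, the equation $x^{(3)}=u$ and the constraint $x\ge0$. Here (2) holds for every $\epsilon$, and the constraint has order three.

For $\dot x=u$, $-1\le u\le1$ and $\mathcal L=-u^2$, every measurable control with values $\pm1$ gives a $(1,1)$-strict extremal with $\omega=0$.

## 4. Supplementary Lemmas

**Lemma 1.** *Let $Z_c\subset\mathbf R^n$ be a definable family of sets of dimension at most $d$. There are finitely many definable families of maps $\gamma_c\colon\mathbf R^d\to\mathbf R^{n-d}$, with a Lipschitz constant independent of $c$, whose graphs cover $Z_c$. Each family is taken in its own fixed orthogonal coordinates.*

**Proof.** By [15, Proposition 1.4], the family splits into finitely many definable families whose members, after fixed orthogonal changes of coordinates, are L-regular cells with a uniform constant. Such a cell is a uniformly Lipschitz graph over a subset of a coordinate plane of its own dimension. Divide the parameter space according to this plane, enlarge the plane to dimension $d$, and apply McShane's formula. □

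**Lemma 2.** *Let $\Phi_c\colon\mathbf R^d\to\mathbf R$ be a definable family, with $d\ge1$, and let $\eta>0$. There are $\rho>0$ and a definable family of nonempty sets $W_c\subset\mathbf R^d$ of dimension less than $d$ such that*

$$|\xi'-\xi|\le\rho\operatorname{dist}(\xi,W_c)\quad\Longrightarrow\quad|\Phi_c(\xi')-\Phi_c(\xi)|\le\eta|\Phi_c(\xi)|.$$

**Proof.** Fix $\eta_1>0$ and a coordinate $\xi_i$, and let $b$ denote the remaining variables, including $c$. The preparation theorem [14, Theorem 2.1] gives a finite cover by definable sets on each of which

$$\Phi_c(\xi)=\alpha(b)\,|\xi_i-\theta(b)|^\lambda\,U(b,\xi_i),\qquad\xi_i\ne\theta(b),\qquad|U-1|<\eta_1,$$

with $\alpha,\theta,U$ definable and $\lambda$ constant.

On each line $b=\text{const}$, mark the points $\theta(b)$ and the boundary points of the traces of the covering sets. These are finitely many. Let $W_c$ consist of the origin and all points marked for some $i$. It has dimension less than $d$.

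Let $0<|\xi'-\xi|\le\rho\operatorname{dist}(\xi,W_c)$ with $\rho<1/2$. Join $\xi$ to $\xi'$ by changing one coordinate at a time. Each segment has length at most $2\rho$ times its distance to $W_c$, and lies in one covering set. Along it, $\Phi_c$ is therefore multiplied by a factor that tends uniformly to one as $\rho,\eta_1\to0$. Choose first $\eta_1$ and then $\rho$ small. □

This lemma is the only place where polynomial boundedness is used.

**Lemma 3.** *Assume* (A1) *and* (A2). *For $c\in\mathbf R^m$, let $S_c$ be the set of $(t,x,p,u)$ such that $(t,x,u)\in\mathcal R$, $|x|,|p|,|u|\le M$, $|u-c|\le\epsilon/4$, and* (2) *holds with $(x,u,p)$ in place of $(\hat x,\hat u,\omega)$. On $S_c$, the quantities $u$, $f$ and $\widetilde H_x$ are bounded, globally subanalytic functions of $(c,t,x,p)$. They are Lipschitz in $z=(x,p)$, uniformly in $(c,t)$.*

**Proof.** The family $S_c$ is globally subanalytic, and finitely many charts suffice. Take $(t,z,u)$ and $(t,z',u')$ in $S_c$, and put $s:=|z-z'|$. By boundedness, it is enough to consider small $s$.

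Let $\bar u$ be the transport of $u$ to $x'$, and let $\bar u'$ be that of $u'$ to $x$. Since $|u-u'|\le\epsilon/2$, both may be used in (2). Omitting $t$, we get

$$\delta(|\bar u'-u|^2+|\bar u-u'|^2)\le H(x,u,p)-H(x,\bar u',p)+H(x',u',p')-H(x',\bar u,p').$$

The right side is $O(s)$, so $|u-u'|=O(\sqrt s)$. For small $s$, both points therefore lie well inside one chart. Repeat the argument using this chart for both transports. The right side becomes

$$\widetilde H(z,w)-\widetilde H(z,w')+\widetilde H(z',w')-\widetilde H(z',w)\le Cs|w-w'|,$$

while the left side is at least a positive multiple of $|w-w'|^2$. Thus $|w-w'|=O(s)$. Finally, $u$, $f$ and $\widetilde H_x$ are Lipschitz functions of $(z,w)$. □

## 5. Proof of Theorem 1

The proof rests on two lemmas. By dividing $I$, it suffices to prove (i) when $\int_I\Lambda\le1$.

Suppose that no bound exists. Then, for each $j\in\mathbf N$, there are $a_j,x_j,I_j,\Lambda_j$ as in the theorem, with $\int\Lambda_j\le1$, and times $t_{j,0}<\dots<t_{j,j}$ at which $(t,x_j(t))$ is alternately in and out of $A_{a_j}$. Call $[t_{j,i-1},t_{j,i}]$ the *gap* $(j,i)$.

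A set of gaps is *thin* if the number of its members with a given $j$ is bounded independently of $j$. Finite unions of thin sets are thin, and the set of all gaps is not. We can therefore fix an ultrafilter on the set of gaps that contains no thin set.

A sequence $J=(J_j)$ of possibly empty intervals $J_j\subset I_j$ is *large* if the set of gaps $(j,i)$ contained in $J_j$ belongs to the ultrafilter. Finite intersections of large sequences are large. Every large sequence can be shrunk to a large sequence of compact intervals. Moreover:

$(\star)$ *If $J$ is large and each $J_j$ is the disjoint union of intervals $J_j^1,\dots,J_j^s$, with $s$ independent of $j$, then one of $J^1,\dots,J^s$ is large.*

Indeed, the gaps in $J$ that lie in no single piece form a thin set.

A statement holds *eventually* if it holds for all $j$ and all $t\in J_j$, for some large $J$. A *germ* is a sequence of real functions defined on a large $J$, two sequences being identified if they agree eventually. A germ is *constant* if each of its functions is constant. It *has a sign* if it is eventually positive, eventually negative or eventually zero.

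Definable maps, extended by zero where necessary, act on germs pointwise. We regard $a=(a_j)$, $t$ and $x=(x_j)$ as tuples of germs. Inequalities between germs are understood to hold eventually.

**Lemma 4.** *There is a set $\mathbb K$ of germs with the following properties.*

(a) *It contains the constant germs and is closed under definable functions.*

(b) *Each member has a sign and is eventually $C^1$, with derivative in $\mathbb K$.*

(c) *It contains every eventually $C^1$ germ whose derivative belongs to $\mathbb K$.*

**Proof.** The constant germs satisfy (a) and (b). By Zorn's lemma, there is a maximal set $\mathbb K$ with these two properties.

Let $y$ be eventually $C^1$ with $\dot y\in\mathbb K$. For $b\in\mathbb K$, the derivative of $y-b$ has a sign. Thus $y-b$ is monotone on the intervals of a large sequence, and it has a sign by $(\star)$.

Let $c$ be a tuple in $\mathbb K$ and let $\Phi$ be a definable function. Take a cell decomposition on whose cells $\Phi$ is $C^1$ and of constant sign. The indicators of the base cells, evaluated at $c$, have signs, so $c$ eventually lies in one base cell. Comparing $y$ with the functions that bound the cells above it, we see that $(c,y)$ eventually lies in one cell. Hence $\Phi(c,y)$ has a sign.

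The chain rule in the coordinates of that cell shows that $\Phi(c,y)$ is eventually $C^1$, and that its derivative is a definable function of $(c,\dot c,\dot y,y)$. The germs $\Phi(c,y)$ therefore form a set satisfying (a) and (b). By maximality, $y\in\mathbb K$. □

In particular, $\mathbb K$ is totally ordered and contains $t$ and the components of $a$.

Call a tuple $y$ of germs *tame* if, for every definable real function $\Phi$, every tuple $c$ in $\mathbb K$ and every real $\eta>0$, there is $b\in\mathbb K$ with

$$|\Phi(c,y)-b|\le\eta|b|.$$

Then $\Phi(c,y)$ has a sign. Tuples in $\mathbb K$ are tame. If $y$ is tame, so is every definable image of $(c,y)$.

A *$\mathbb K$-set of dimension at most $d$* is a moving set $Z=Z_c$, obtained by substituting a tuple $c$ in $\mathbb K$ into a definable family of nonempty sets of dimension at most $d$. Its distance to $x$ is a germ.

**Lemma 5.** *For every $\mathbb K$-set $Z\subset\mathbf R^n$ and every real $\eta>0$, there is a tame $y$ with*

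$$|x-y|\le\eta\operatorname{dist}(x,Z).$$

**Proof.** We use induction on a bound $d$ for the dimension of $Z$. Since $\eta$ is arbitrary, fixed constant factors do not matter.

*Step 1: reduction to a graph.* Cover $Z$ by the graphs $Z^1,\dots,Z^s$ of Lemma 1. Suppose that we have tame $y^i$ with $|x-y^i|\le\eta\operatorname{dist}(x,Z^i)$, where $\eta\le1/2$. Tameness, applied to $\operatorname{dist}(y^i,Z^i)$, gives $b_i\in\mathbb K$ with

$$b_i/3\le\operatorname{dist}(x,Z^i)\le3b_i.$$

For an index with the least $b_i$, we obtain $|x-y^i|\le9\eta\operatorname{dist}(x,Z)$.

We may thus assume that $Z$ is the graph of a uniformly Lipschitz map $\gamma_c$. Write $x=(x',x'')\in\mathbf R^d\times\mathbf R^{n-d}$, and put

$$e:=x''-\gamma_c(x').$$

Since $|e|\le C\operatorname{dist}(x,Z)$, it suffices to find, for each $\eta$, a tame $y$ with $|x-y|\le\eta|e|$.

*Step 2: either this holds already, or $x'$ is tame and eventually avoids each $\mathbb K$-set of dimension less than $d$.* For $d=0$ there is nothing to prove.

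Let $W\subset\mathbf R^d$ be a $\mathbb K$-set of dimension less than $d$, and put $r:=\operatorname{dist}(x',W)$. The graph of $\gamma_c$ over $W$ is within distance $C(r+|e|)$ of $x$. By induction, for every $\eta$ there is a tame $y$ with

$$|x-y|\le\eta(r+|e|).\tag{3}$$

The function $\Delta(\xi):=\operatorname{dist}(\xi',W)-|\xi''-\gamma_c(\xi')|$ is uniformly Lipschitz, and $\Delta(x)=r-|e|$. For small $\eta$, inequality (3) gives $|\Delta(x)-\Delta(y)|\le(r+|e|)/3$. Since $\Delta(y)$ has a sign,

$$\text{eventually }r\le2|e|,\qquad\text{or}\qquad\text{eventually }|e|\le2r.$$

If the first alternative holds for some $W$, then (3) finishes the proof.

Otherwise, for every $W$ and every $\eta$, there is a tame $y'$ with $|x'-y'|\le3\eta\operatorname{dist}(x',W)$. Given a definable function with parameters in $\mathbb K$, choose $W$ by Lemma 2. The values of the function at $x'$ and $y'$ then agree up to an arbitrarily small relative error. Hence $x'$ is tame.

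It follows that $r$ has a sign for every $W$. It is not zero, since that would be the first alternative. This proves the assertion of Step 2.

If $d=n$, we can now take $y=x$. Assume that $d<n$.

*Step 3: an equation for $e$.* Decompose the domain of $(c,\xi')\mapsto\gamma_c(\xi')$ into cells on which this map is $C^1$. The tame tuple $(c,x')$ eventually lies in one cell. By Step 2, the fibers of this cell over the parameter space are open in $\mathbf R^d$.

On the cell we can therefore write $\gamma_c(\xi')=\bar\gamma(\bar c,\xi')$, where $\bar c$ consists of some coordinates of $c$ and $\bar\gamma$ is definable and $C^1$ on an open set. Its derivative $\bar\gamma_{\xi'}$ is bounded by the Lipschitz constant of $\gamma_c$. Writing $F_a=(F',F'')$, we have, almost everywhere on a large sequence,

$$\dot e=F''(t,x)-\bar\gamma_{\bar c}(\bar c,x')\dot{\bar c}-\bar\gamma_{\xi'}(\bar c,x')F'(t,x).$$

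Replace $x$ by $(x',\gamma_c(x'))$ in $F'$ and $F''$. By the hypothesis of the theorem, this changes the right side by at most $C\Lambda|e|$. The resulting expression is a definable function of $x'$ and of members of $\mathbb K$. Since $x'$ is tame, there is $b\in\mathbb K^{n-d}$ such that

$$|\dot e-b|\le\eta|b|+C\Lambda|e|\tag{4}$$

almost everywhere on a large sequence.

*Step 4: integration.* Let $\eta\le1/(8\sqrt n)$. By $(\star)$, there is a large sequence of compact intervals $J_j$ on which (4) holds, the components of $b$ are continuous and of constant sign, and $C\int_{J_j}\Lambda_j\le\eta$. For each nonempty $J_j$, choose $\tau=\tau_j$ at which $|e|$ attains its minimum on $J_j$. Set

$$\kappa(t):=e(\tau)+\int_\tau^tb(s)\,ds.$$

By Lemma 4(c), $\kappa\in\mathbb K^{n-d}$.

Fix $t\in J_j$. Let $\beta$ be the integral of $|b|$, and $\bar e$ the maximum of $|e|$, over the interval between $\tau$ and $t$. By (4),

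$$|e(t)-\kappa(t)|\le\eta(\beta+\bar e),\qquad\bar e\le|e(\tau)|+\beta+\eta(\beta+\bar e).$$

Since $|e(\tau)|\le|e(t)|$, the second inequality gives $\bar e\le2|e(t)|+3\beta$. As the components of $b$ have constant sign,

$$\beta/\sqrt n\le|\kappa(t)-e(\tau)|\le2|e(t)|+\eta(\beta+\bar e)\le3|e(t)|+4\eta\beta.$$

Hence $\beta\le6\sqrt n\,|e(t)|$, and so

$$|e-\kappa|\le26\sqrt n\,\eta\,|e|.$$

The tuple $y:=(x',\gamma_c(x')+\kappa)$ is tame, and $|x-y|=|e-\kappa|$. This completes the induction. □

**End of the proof of Theorem 1.** Apply Lemma 5 with $Z=\mathbf R^n$. It shows that $x$ itself is tame. The indicator of $A_a$ at $(t,x)$ therefore has a sign. This is impossible, because every large sequence contains a gap. Thus (i) holds.

For (ii), decompose the space of $(a,t,x)$ into analytic cells on which $F$ and $G$ are analytic. By (i), a number of points bounded as stated divides $I$ into open intervals on each of which $(a,t,x(t))$ stays in one cell. In the coordinates of that cell, the curve solves an analytic differential equation, so it is analytic. The first two derivatives of $G_a(t,x(t))$ are then definable functions of $(a,t,x(t))$. Apply (i) to the sets on which these functions and $G$ have a given sign. □

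## 6. Proof of Theorem 2

In this section, definable means globally subanalytic, and the data are restricted to a fixed large box. The next lemma counts the contacts with a state constraint.

**Lemma 6.** *Let $k\in\{1,2\}$ and $\delta_1>0$. Let $F(t,z,v)$ and $\Theta(t,z)$ be definable and Lipschitz in $(z,v)$ uniformly in $t$, with $F(\cdot,0,0)$ bounded. There is a number $N$ with the following property.*

*On an open interval $I\subset\mathcal T$, let $y\in W^{k,\infty}$ be scalar and nonpositive, let $v=y^{(k)}$, and let $z$ solve $\dot z=F(t,z,v)$. If $k=1$, let $\pi$ be nondecreasing, and constant on each component of $\{y<0\}$. If $k=2$, let $\pi$ be concave, and affine on each such component. Suppose that*

$$v\,[\pi-\Theta(t,z)-\delta_1v]\ge0\qquad(\text{a.e. in }I).\tag{5}$$

*Then $\{y=0\}$ has at most $N$ components.*

**Proof.** We may assume that $I$ is shorter than a constant fixed below. Take zeros $\alpha<\beta$ of $y$ in $I$, and call the components of $\{y<0\}$ between them *free arcs*. It suffices to bound their number.

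At the ends of a free arc $W$ we have $y=0$, and also $\dot y=0$ if $k=2$. Thus $\int_Wv=0$, while the mean $m(W)$ of $|v|$ over $W$ is positive. Consequently, each of the inequalities $v\ge m(W)/2$ and $v\le-m(W)/2$ holds on a subset of $W$ of positive measure.

Since $y<0$ on $W$, we also have $v<0$ on sets of positive measure arbitrarily near its left end. If $k=2$, the same is true at its right end. On $\{y=0\}$, we have $v=0$ almost everywhere.

Suppose that there are at least $2^l$ free arcs. In $I_0:=[\alpha,\beta]$, choose an arc $W_0$ whose mean is at least half the supremum of the means. One of the two remaining sides, $I_1$, contains at least $2^{l-1}$ arcs. Continuing, we obtain nested intervals $I_i$ and distinct arcs $W_i\subset I_i$, for $0\le i\le l$, with

$$\int_{I_i}|v|\le2|I|\,m_i,\qquad m_i:=m(W_i).$$

Fix $\tau\in W_l$. Let $\zeta$ solve $\dot\zeta=F(t,\zeta,0)$ with $\zeta(\tau)=z(\tau)$, and put $\theta(t):=\Theta(t,\zeta(t))$. Every $I_i$ contains $\tau$. By Gronwall's inequality, if $I$ is short enough,

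$$|\Theta(t,z(t))-\theta(t)|\le C|I|m_i\le\delta_1m_i/8\qquad(t\in W_i).$$

Put $\varrho:=\pi-\theta$. By (5):

- on $W_i$, the function $\varrho$ takes a value at least $3\delta_1m_i/8$ and a value at most $-3\delta_1m_i/8$;
- $\varrho\le\delta_1m_i/8$ at points of $W_i$ arbitrarily near its left end, and also its right end if $k=2$.

By Theorem 1(ii), $[\alpha,\beta]$ splits into at most $N_0$ open pieces on which $\theta$ is analytic and $\theta^{(k)}$ has constant sign. The number $N_0$ does not depend on $\zeta$. At most $N_0$ of the arcs $W_i$ contain a division point.

On a piece where $(-1)^k\theta^{(k)}\ge0$, the function $\varrho$ is nondecreasing if $k=1$ and concave if $k=2$. It can then take both signs on at most two disjoint intervals, so the piece contains at most two of the $W_i$.

Suppose that $W_i$ lies in a piece where $(-1)^k\theta^{(k)}<0$. On $W_i$, the function $\varrho$ is nonincreasing if $k=1$ and convex if $k=2$. The second property above gives $\varrho\le\delta_1m_i/8$ throughout $W_i$, which contradicts the first.

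Hence $l+1\le3N_0$. □

We now prove Theorem 2. All constants depend only on the data and on $\delta,\epsilon,M$.

*Step 1: intervals without contact.* Let $c$ be the fixed vector in the statement. By Lemma 3 and Lipschitz extension, there are definable families $U_c$ and $F_c$, uniformly Lipschitz in $(x,p)$, such that

$$\hat u=U_c(t,\hat x,\omega),\qquad(f,-\widetilde H_x^*)=F_c(t,\hat x,\omega)\qquad(\text{a.e. in }I).$$

Put $y(t):=h(t,\hat x(t))$. On an open interval where $y<0$, the measure $\mu$ vanishes, so $(\hat x,\omega)$ solves the equation with right side $F_c$. Apply Theorem 1(ii) to the components of $U_c$ and to the functions $\varphi_\sigma(t,x,U_c)$. This proves the theorem on such an interval, with a uniform bound.

*Step 2: localization.* Cover the compact set $\{(t,x,u)\in\mathcal R\mid|x|,|u|\le M\}$ by finitely many open sets of two kinds:

- charts as in (A3);
- sets on which one of $h,h_1,h_k$ has a fixed sign and is bounded away from zero.

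By (1), the variation of $(\hat x,\omega)$ is uniformly bounded. Given $\eta>0$, a bounded number of points therefore divides $I$ into open intervals of length less than $\eta$, on each of which $(\hat x,\omega)$ is within $\eta$ of a fixed $z_0$. There, $\hat u$ is within $C\eta$ of $U_c(t,z_0)$.

The components of $U_c(\cdot,z_0)$ are bounded. By definability, they have a bounded number of intervals of monotonicity. After a further bounded subdivision, and with $\eta$ small, $(t,\hat x,\hat u)$ stays almost everywhere in one member of the cover.

If this member is of the second kind, one of $y,\dot y,y^{(k)}$ has a fixed nonzero sign. Then $y$ has at most two zeros, and Step 1 applies. It remains to consider an interval $I'=(\alpha,\beta)$ on which the extremal stays in a chart as in (A3). Write $w=(v,w_\perp)$, so that $v=y^{(k)}$ along the extremal.

*Step 3: removal of the measure.* We use the classical change of multipliers described in [2]. Put $\pi_1(t):=\mu((\alpha,t])$, and define

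$$\begin{aligned}\pi&:=\pi_1,&q&:=\omega-\pi h_x^*&&\text{if }k=1,\\ \pi(t)&:=-\int_\alpha^t\pi_1(s)\,ds,&q&:=\omega-\pi_1h_x^*-\pi h_{1x}^*&&\text{if }k=2.\end{aligned}$$

Then $q$ and $\pi$ are uniformly bounded, and $\pi$ has the shape required in Lemma 6.

Differentiate the definitions of $h_1$ and $h_2$ with respect to $x$, keeping $w$ fixed. Since $h_k$ is a component of $w$, we get, along the extremal,

$$\begin{aligned}&\tfrac d{dt}h_x+h_x\widetilde f_x=0&&\text{if }k=1,\\ &\tfrac d{dt}h_x+h_x\widetilde f_x=h_{1x},\quad\tfrac d{dt}h_{1x}+h_{1x}\widetilde f_x=0&&\text{if }k=2.\end{aligned}$$

Substitution in (1) shows that $z:=(\hat x,q)$ is absolutely continuous and

$$\dot z=(\widetilde f,-\widetilde H_x^*)(t,z,w),\tag{6}$$

where $\widetilde H$ is now evaluated with the costate $q$.

The Hamiltonians with costates $\omega$ and $q$ differ by $\pi v$ and by terms independent of $w$. Thus (2) gives $\delta_1>0$ such that

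$$\widetilde H(t,z,w')+\pi v'\le\widetilde H(t,z,w)+\pi v-\delta_1|w'-w|^2\tag{7}$$

for all $w'=(v',w'_\perp)\in K(t)$ in the box of the chart. Here we take the charts to have diameter at most $\epsilon$.

*Step 4: reduction to Lemma 6.* Let $S$ be the definable set of all $(t,z,w,\pi)$ satisfying (7), with $t\in\mathcal T$, $(t,x,w)$ in the box, $w\in K(t)$, and $q,\pi$ within the bounds above. Take two of its points with the same $t$, and mark the second by primes.

Test (7) at the first point with $(v,w'_\perp)$ and at the second with $(v',w_\perp)$. Assumption (A3) permits this. Addition gives

$$2\delta_1|w_\perp-w'_\perp|^2\le C(|z-z'|+|v-v'|)|w_\perp-w'_\perp|.$$

Since $v$ is unrestricted, we also have $\pi=-\widetilde H_v(t,z,w)$. Thus, on $S$, the quantities $w$, $\pi$ and the right side of (6) are definable functions of $(t,z,v)$, uniformly Lipschitz in $(z,v)$. Let $F$ be the Lipschitz extension of the last one.

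Testing instead with $w'$ and $w$ gives

$$2\delta_1|w-w'|^2\le C|z-z'||w-w'|+(\pi-\pi')(v-v').\tag{8}$$

We claim that, for some $C_1$,

$$\pi-\delta_1v\le\pi'-\delta_1v'+C_1|z-z'|+C_1(v-v')_+.\tag{9}$$

If $\delta_1(v'-v)\le C|z-z'|$, this follows from the Lipschitz property of $\pi$. Otherwise $v'>v$, and (8) gives $\pi'-\pi\ge\delta_1(v'-v)$. This proves (9).

Define

$$\Theta(t,z):=\inf\{\pi'-\delta_1v'+C_1|z-z'|+C_1(-v')_+\mid(t,z',w',\pi')\in S\},$$

with value zero if the set is empty. This function is definable and Lipschitz in $z$.

At a point of $S$ with $v\ge0$, using that point in the infimum gives $\Theta\le\pi-\delta_1v$. At a point with $v\le0$, inequality (9) gives $\Theta\ge\pi-\delta_1v$. Hence (5) holds along the extremal. By Lemma 6, $\{y=0\}\cap I'$ has a uniformly bounded number of components.

*Step 5: boundary arcs.* Step 1 applies between these components. On a component of positive length, $v=0$ almost everywhere. There, $\dot z=F(t,z,0)$, and $\hat u$ is almost everywhere a definable function of $(t,z)$. Theorem 1(ii), applied as in Step 1, completes the proof. □

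## 7. Discussion Part

Corollary 1 clarifies the role of the hypotheses in [1]. Under (A1)–(A3) and normality, condition (v) and the first order conditions imply that the active set is piecewise constant whenever the control has one-sided limits. An extremal satisfying these conditions can have infinitely many junctions only if its control keeps oscillating by a fixed amount, as in the second part of Example 3.

Theorem 1 does not use the Hamiltonian structure. For example, let $\dot x=f(x,u)$, where $u$ solves a variational inequality over a nonempty closed convex semialgebraic set. Suppose that the data are analytic and that the variational inequality is uniformly strongly monotone in $u$. Its solution is then a locally Lipschitz subanalytic function of $x$. Theorem 1 bounds the number of analytic arcs on bounded sets of states and times. For strongly monotone systems, this extends the non-Zeno theorem of [10] to second order cone and semidefinite constraints, with a uniform bound.

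The results have three limitations. The proof gives no explicit value of $N$. Lemma 6 is scalar, so state constraints that are active simultaneously are not covered. Finally, (2) generally fails near a bang-bang switching and on a singular arc.

## 8. Conclusions

For a definable differential equation in a polynomially bounded o-minimal structure, the number of visits of a solution to a definable set is bounded linearly in the integral of a Lipschitz modulus along that solution.

For problems of Bolza satisfying (A1)–(A3), this turns the strengthened Weierstrass condition into a regularity theorem. On intervals where the control oscillates little compared with the radius of that condition, bounded extremals have a uniformly bounded number of junctions. Neither the exponent two in the Weierstrass condition nor the order two of the state constraint can be increased.

## References

1. Sánchez Licea, G. Sufficiency for weak minima in optimal control subject to mixed constraints. *Symmetry* **2022**, *14*, 1520.
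2. Hartl, R.F.; Sethi, S.P.; Vickson, R.G. A survey of the maximum principles for optimal control problems with state constraints. *SIAM Rev.* **1995**, *37*, 181–218.
3. Bonnans, J.F.; Hermant, A. No-gap second-order optimality conditions for optimal control problems with a single state constraint and control. *Math. Program.* **2009**, *117*, 21–50.
4. Agrachev, A.A.; Motta, M. Second order optimality conditions for piecewise regular extremals in optimal control. *arXiv* **2026**, arXiv:2607.10434.
5. Zelikin, M.I.; Borisov, V.F. *Theory of Chattering Control*; Birkhäuser: Boston, MA, USA, 1994.
6. Robbins, H. Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.* **1980**, *31*, 85–99.
7. Brunovský, P. Regular synthesis for the linear-quadratic optimal control problem with linear control constraints. *J. Differ. Equ.* **1980**, *38*, 344–360.
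8. Sussmann, H.J. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *J. Differ. Equ.* **1982**, *43*, 399–418.
9. Çamlıbel, M.K.; Pang, J.-S.; Shen, J. Conewise linear systems: Non-Zenoness and observability. *SIAM J. Control Optim.* **2006**, *45*, 1769–1800.
10. Pang, J.-S.; Shen, J. Strongly regular differential variational systems. *IEEE Trans. Autom. Control* **2007**, *52*, 242–255.
11. Albrecht, F.; Berg, I.D. Geodesics in Euclidean space with analytic obstacles. *Proc. Am. Math. Soc.* **1991**, *113*, 201–207.
12. Khovanskii, A.G. *Fewnomials*; American Mathematical Society: Providence, RI, USA, 1991.
13. Rosenlicht, M. Hardy fields. *J. Math. Anal. Appl.* **1983**, *93*, 297–311.
14. van den Dries, L.; Speissegger, P. O-minimal preparation theorems. In *Model Theory and Applications*; Quaderni di Matematica 11; Aracne: Rome, Italy, 2002; pp. 87–116.
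15. Kurdyka, K.; Parusiński, A. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* **2006**, *43*, 137–177.
16. van den Dries, L.; Miller, C. Geometric categories and o-minimal structures. *Duke Math. J.* **1996**, *84*, 497–540.
17. Hager, W.W. Lipschitz continuity for constrained processes. *SIAM J. Control Optim.* **1979**, *17*, 321–338.
18. Bonnans, J.F.; Osmolovskii, N.P. Second-order analysis of optimal control problems with control and initial-final state constraints. *J. Convex Anal.* **2010**, *17*, 885–913.
19. Vinter, R.B. *Optimal Control*; Birkhäuser: Boston, MA, USA, 2000.
20. Dmitruk, A.V. A condition of Jacobi type for a quadratic form to be nonnegative on a finite-faced cone. *Math. USSR Izv.* **1982**, *18*, 525–535.
21. Rosenblueth, J.F. Convex cones and conjugacy for inequality control constraints. *J. Convex Anal.* **2007**, *14*, 361–393.
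22. Macintyre, A. Turing meets Schanuel. *Ann. Pure Appl. Logic* **2016**, *167*, 901–938.
23. Dantam, M.; Pouly, A. On the decidability of reachability in continuous time linear time-invariant systems. *arXiv* **2020**, arXiv:2006.09132.
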